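# Asymptotics for Minimum Distance Estimators and the Best Fit to a Gaussian Process

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An estimator that minimizes a supremum distance to the empirical measure is governed, in the limit, by the best uniform fit to a Gaussian process. We prove that, for every Vapnik–Chervonenkis class of sets and every finite collection of square integrable scores, the fitting criterion is almost surely locally polyhedral. This leads to a necessary and sufficient condition for all minimum Kolmogorov distance estimators to converge in distribution, in any regular parametric model for a continuous distribution on the line. For half spaces in $\mathbf R^d$ we obtain a sufficient condition, assuming a positive continuous density with a mild tail bound. Under these conditions the best fit with $k$ parameters is unique, and exactly $k+1$ sets determine it.

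## Introduction

This paper studies the best uniform fit to a Gaussian process indexed by sets. Nolan (1988) found that Tukey's median, for a spherically symmetric distribution in the plane, converges to such a fit. The delicate part of her proof is uniqueness of the fit. She obtained it by examining the "zeroes", the half planes at which the error of fit is extreme. Her argument is special to the plane, and she left three dimensions as a conjecture.

The same difficulty arises throughout Wolfowitz's (1957) method of minimum distance. Let $P_n$ be the empirical measure of a sample from $P=P_{\theta_0}$, a member of a model $\{P_\theta\}$ with $\theta\in\Theta\subset\mathbf R^k$. Write $\|\cdot\|$ for the supremum norm over a class of sets $\mathbf C$. A minimum distance estimator is any sequence for which

$$(1)\qquad \|P_n-P_{\theta_n}\|\le \inf_\theta\|P_n-P_\theta\|+o_p(1/\sqrt n).$$

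Half lines give the Kolmogorov distance. Half spaces give the affine invariant distance used by Beran and Millar (1987). Donoho and Liu (1988) established the robustness of minimum distance methods.

Call the model *regular* if it is differentiable in quadratic mean at the interior point $\theta_0$, with score $h$ and nonsingular information $I=Phh'$, and if $\inf_{|\theta-\theta_0|>\varepsilon}\|P_\theta-P\|>0$ for each $\varepsilon>0$. We identify sets with their indicators. Let $W$ be the centered Gaussian process on $L^2(P)$ with covariance $Pfg$, and put $G(f)=W(f)-W(1)Pf$ and $\phi(f)=P(hf)$. The limiting criterion is

$$(2)\qquad D(t)=\|G-t'\phi\|,\qquad t\in\mathbf R^k .$$

Bolthausen (1977) and Pollard (1980) reduced the asymptotics of $\theta_n$ to the minimization of $D$. Convergence in distribution follows, provided the minimizer is almost surely unique.

The supremum norm is not strictly convex, so that proviso needs proof. Special structure settles some cases. Rao, Schuster and Littell (1975) treated Kolmogorov–Smirnov estimators of shift. Bai and He (1999) and Massé (2002) obtained the limit law of Tukey's median in higher dimensions. Minsker and Shen (2024) used uniqueness, and a stronger form of it in the plane, to bound the size of the median set. We know of no earlier uniqueness criterion for general parametric models.

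Our criteria rest on a structure theorem for $D$ that assumes no smoothness, symmetry or Markov property. Its simplest case is the fact that the concave majorant of Brownian motion is piecewise linear (Groeneboom 1983).

## Main Results

Call a convex function on $\mathbf R^k$ *locally polyhedral* if, on every cube, it is the maximum of finitely many affine functions. A *vertex* is a point at which its subdifferential has nonempty interior.

**(3) Theorem:** *Let $P$ be any probability measure, and let $\mathbf F$ be a countable class of measurable functions with values in $\{-1,0,1\}$. Let $b$ be a bounded function on $\mathbf F$, and let $h$ be a vector of $k$ functions in $L^2(P)$. Suppose that $\mathbf E\sup_f W(f)$ and $w=\mathbf E\sup_f W(|h|f)$ are finite. Then*

$$F(t)=\sup_{f\in\mathbf F}\,[\,W(f)+b(f)+t'P(hf)\,]$$

*is almost surely locally polyhedral. The expected number of its vertices in a bounded open set $B$ is at most $e\sqrt k\,w^k\operatorname{vol}(B)$.*

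By the uniform entropy bound, the hypotheses hold for $\mathbf F=\{\pm C\}$ and every square integrable $h$ whenever $C$ runs through a countable Vapnik–Chervonenkis class. Continuity of sample paths then removes the restriction to countable classes. Apply (3) with $b=0$ to the $k+1$ functions $(1,h)$. Since $D(t)=F(-W(1),-t)$, the criterion $D$ is locally polyhedral for every Vapnik–Chervonenkis class.

Say that $D$ has a *sharp* minimum at $T$ if $D(t)\ge D(T)+\kappa|t-T|$ for some $\kappa>0$ and all $t$. Following Nolan, call $C$ a *zero* if $|G(C)-T'\phi(C)|=D(T)$. In counting zeroes, we identify sets that are almost surely equal or complementary. In the next two theorems, $h$ is any square integrable $k$-vector with $Ph=0$.

**(4) Theorem:** *Let $P$ be a continuous distribution on the line, and let $\mathbf C$ consist of the half lines $(-\infty,x]$. Suppose that*

$$(5)\qquad P\{x:\ v'\phi((-\infty,x])=0\}=0\quad\text{for every } v\ne0 .$$

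*Then, almost surely, $D$ has a sharp minimum with exactly $k+1$ zeroes. If (5) fails, then $D$ has more than one minimizer with positive probability.*

**(6) Theorem:** *Let $P$ have a positive continuous density on $\mathbf R^d$, $d\ge2$, that is $O(|\omega|^{-d-\delta})$ at infinity for some $\delta>0$. Let $\mathbf C$ be either the manifold of all closed half spaces, or the manifold of those whose boundary contains the origin. Suppose that, for every $v\neq0$, the set $\{C: v'\phi(C)=0\}$ is covered by countably many $C^1$ hypersurfaces of $\mathbf C$. Then, almost surely, $D$ has a sharp minimum with exactly $k+1$ zeroes.*

**(7) Theorem:** *Suppose a regular model satisfies the hypotheses of (4), including (5), or those of (6). Then, for every minimum distance estimator,*

$$\sqrt n\,(\theta_n-\theta_0)\ \to\ T=\operatorname*{argmin}_t\|G-t'\phi\|$$

*in distribution. Moreover $T=I^{-1}W(h)+R$, where $R$ is independent of $W(h)$ and $v'R$ is nondegenerate for every $v\ne0$. Thus no linear combination of the parameters is estimated efficiently.*

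*Conversely, if (5) fails for a regular model at a continuous distribution on the line, then there is a minimum Kolmogorov distance estimator for which $\sqrt n(\theta_n-\theta_0)$ has no limit distribution.*

The conditions are easy to check. An absolutely continuous function has zero derivative almost everywhere on its zero set. So (5) holds if $P\{v'h=0\}=0$ for all $v\ne0$. This includes every regular model with a density supported on an interval and scores that are analytic inside it.

The condition in (6) holds if no $v'\phi$ vanishes identically and $\phi$ is real analytic. Indeed, at each point of the zero set, some partial derivative (possibly of order zero) vanishes and has a nonzero gradient. The condition also holds for regular elliptical models with unknown location and scatter. There the derivative at the half space $\{u'\omega\le s\}$ is a positive function times a nonzero expression $u'a+s\,u'Au$.

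For Tukey's median, take $P$ standard normal, $\mathbf C$ the half spaces through the origin, and $h(\omega)$ a multiple of $\omega$. Then $-D(t)$ is Nolan's criterion $\inf_u[Z(u)-u'tp_0]$. In every dimension $d\ge2$, its upper level sets are polytopes, its maximum is sharp, and there are exactly $d+1$ zeroes.

Before the proofs, we indicate why sets are special. At a vertex, $k+1$ members of $\mathbf F$ tie for the maximum. The chance of a given tie involves a determinant that is linear in each of their $k$ differences. The total volume swept out by the ties, in a decomposition like Steiner's formula for convex bodies, involves a determinant that is quadratic in each. For integer valued functions the second determinant dominates the first, because $|j|\le j^2$ for every integer $j$.

Integrality has been used to count vertices of random projections of polytopes by Kelner and Nikolova (2007), with bounds that grow with the dimension. We avoid that growth with an inequality of Tsirelson (1985) and Vitale (1996): for a bounded centered Gaussian process $X$,

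$$(8)\qquad \mathbf E\exp\sup_x\,[X_x-\tfrac12\operatorname{var}X_x]\ \le\ \exp\mathbf E\sup_xX_x .$$

Two other facts recur. A Gaussian process with continuous paths on a compact metric space has an almost surely unique maximizer if its increments are nondegenerate (Kim and Pollard 1990, Lemma 2.6). By the Cameron–Martin theorem, the law of the shifted process $W(f)+P(gf)$ has density $\exp(W(g)-\frac12Pg^2)$ with respect to that of $W$. For Dudley's entropy bound, Borell's concentration inequality and the argmax theorem, see van der Vaart and Wellner (1996).

**Proof of (3):** There are three steps. We write a finite class in integer coordinates, count its vertices, and pass to the limit.

Suppose first that $\mathbf F$ is finite. Put $H=|h|+\varepsilon$ and $w_\varepsilon=\mathbf E\sup_fW(Hf)$. Let $A_1,\dots,A_N$ be the atoms of positive probability generated by $\mathbf F$. Each $f$ is then a point $x\in\mathbf Z^N$; among functions that give the same point, keep one with the largest $b$.

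Let $y$ be the vector with independent coordinates $y_a=W(A_a)$, and let $\gamma$ be its density. Let $\eta$ be the $N\times k$ matrix with rows $P(h'A_a)$. Let $M$ be the diagonal matrix with positive entries $m_a=P(HA_a)$. Then

$$F(t)=\max_x\,[\,x'(y+\eta t)+b(x)\,].$$

Row $a$ of $\eta$ has length at most $m_a$. For an integer $N\times k$ matrix $L$, the Cauchy–Binet formula and Hadamard's inequality therefore give

$$(9)\qquad |\det L'\eta|\le\sum_J|\det L_J|\prod_{a\in J}m_a\le\sum_J(\det L_J)^2\prod_{a\in J}m_a=\det L'ML,$$

where $J$ runs over the sets of $k$ rows.

Now count vertices. For $z\in\mathbf R^N$, let $S(z)$ be the set of maximizers of $x'z+b(x)$, and put $Z_S=\{z:S(z)=S\}$. This set lies in an affine subspace orthogonal to the differences of points of $S$, whose codimension is the affine dimension of $S$. Almost surely, the plane $\{y+\eta t:t\in\mathbf R^k\}$ misses every $Z_S$ with $\dim S>k$. At a vertex $t$, therefore, $S(y+\eta t)$ has dimension exactly $k$.

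For each $S$ of dimension $k$, choose affinely independent points $x_0,\dots,x_k$ in $S$. Let $L=L_S$ have columns $x_i-x_0$. Write $dz$ for Lebesgue measure on the subspace of codimension $k$ that carries $Z_S$. The change of variables $y=z-\eta t$ bounds the expected number of vertices in $B$ by

$$(10)\qquad \int_B\ \sum_S\frac{|\det L'\eta|}{(\det L'L)^{1/2}}\int_{Z_S}\gamma(z-\eta t)\,dz\ dt .$$

A set $S$ with $\det L'\eta=0$ is met with probability zero, so it needs no separate treatment.

Fix $t$ and $\lambda>0$. Let $K$ be the convex hull of all the points $x$, and define $\Gamma(u)=\sup_{x\in K}\gamma(u-\lambda Mx)$. For $z\in Z_S$ and $s$ in the standard simplex of $\mathbf R^k$, put

$$u=z-\eta t+\lambda Mx,\qquad x=x_0+Ls .$$

Then $\gamma(z-\eta t)\le\Gamma(u)$. The Jacobian of $(z,s)\mapsto u$ is $\lambda^k\det(L'ML)/(\det L'L)^{1/2}$.

The point $u$ determines $S$, $z$ and $s$. To see this, notice that $x$ is a subgradient at $z$ of the convex function $\max_x[x'z+b(x)]$. Two representations of the same $u$ therefore satisfy

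$$0\le(x-\tilde x)'(z-\tilde z)=-\lambda(x-\tilde x)'M(x-\tilde x).$$

This forces $x=\tilde x$, and then $z=\tilde z$.

Average over the simplex, whose volume is $1/k!$, and apply (9). The integrand of (10) is at most $k!\,\lambda^{-k}\int\Gamma$. Put $X_x=\sum_a x_am_ay_a/PA_a$. Then $\gamma(y-\lambda Mx)/\gamma(y)=\exp(\lambda X_x-\frac12\lambda^2\operatorname{var}X_x)$, so (8) gives

$$\int\Gamma\le\exp\Big(\lambda\,\mathbf E\sup_{x\in K}X_x\Big).$$

When $x$ represents $f$, we have $X_x=\mathbf E[W(Hf)\mid y]$. By linearity and Jensen's inequality, $\mathbf E\sup_KX_x\le w_\varepsilon\le w+\varepsilon\,\mathbf E\sup_fW(f)$. Let $\varepsilon\to0$ and minimize over $\lambda$. The expected number of vertices in $B$ is at most

$$(11)\qquad k!\,(ew/k)^k\operatorname{vol}(B)\le e\sqrt k\,w^k\operatorname{vol}(B).$$

The argument also applies to the restriction of $F$ to a coordinate plane of dimension $j<k$. Absorb the fixed coordinates into $b$ and keep the same $H$. The result is (11) with $j$ in place of $k$.

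Finally, let $\mathbf F$ be countable, and let $F_n$ be the function formed from its first $n$ members. Then $F_n$ increases to the finite convex function $F$, uniformly on compact sets.

Fix a cube, and let $V_n$ count the extreme points of the epigraph of $F_n$ over that cube. Each lies over a corner, or over a vertex of the restriction of $F_n$ to the relative interior of a face, the cube itself included. Hence $\sup_n\mathbf EV_n<\infty$, and $\liminf V_n<\infty$ almost surely by Fatou's lemma.

Each affine piece of $F_n$ on the cube is determined by $k+1$ extreme points. Along a subsequence, then, $F_n$ is the maximum of a fixed number of affine functions with bounded coefficients. Along a further subsequence the coefficients converge. So $F$ is locally polyhedral.

A vertex of $F$ is the unique minimizer of $F(t)-a't$ for some $a$. For large $n$, the minimizers of $F_n(t)-a't$ form a polytope near that vertex, and the extreme points of this polytope are vertices of $F_n$. Fatou's lemma now carries (11) over to $F$. ∎

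**Proof of (4) and (6):** We first reduce sharpness to a statement about maximizers of Gaussian processes, and deduce the number of zeroes from sharpness. We then treat half lines, including the converse, and finally half spaces.

On the line, transform $P$ to the uniform distribution on $[0,1]$. In every case, close $\mathbf C$ in $L^2(P)$, which adds at most the two trivial sets, and take $W$ to have continuous paths on $\mathbf C$. Nontrivial members of $\mathbf C$ with distinct boundaries are linearly independent modulo constants. In particular, $G$ almost surely does not lie in the span of the components of $\phi$. The hypotheses make those components linearly independent. Thus $D$ has a minimizer $T$, and $D(T)>0$.

Let $F$ be the function on $\mathbf R^{k+1}$ for which $D(t)=F(-W(1),-t)$. Call $f=\pm C$ *exposed* if it attains the supremum $F(\tau)$ at some rational $\tau$. Each affine piece of $F$ agrees with $F$ on an open set, so it is the affine function belonging to an exposed $f$. For $t$ near $T$, it follows that

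$$(12)\qquad D(t)=\max_i\,[\,G(f_i)-t'\phi(f_i)\,],$$

where the $f_i$ are finitely many exposed functions and every term equals $D(T)$ at $T$.

The origin lies in the convex hull of the $\phi(f_i)$. If it is an interior point, the minimum is sharp. Otherwise, Carathéodory's theorem expresses the origin as a convex combination, with positive weights, of $m\le k$ distinct vectors $\phi(f_i)$.

The corresponding sets are nontrivial, because $D(T)>0$. Their boundaries are also distinct. If $f_i-f_j$ were constant, then $\phi(f_i)=\phi(f_j)$; if $f_i+f_j$ were constant, then $D(T)=-D(T)$. The last observation is Nolan's. Sharpness is therefore a consequence of the following statement.

**(13)** *Fix $m\le k$, signs $\varepsilon_i$, and points $\tau_i\in\mathbf R^{k+1}$. Let $C_i$ maximize*

$$Y_i(C)=\varepsilon_i\,[\,W(C)+\tau_i'P((1,h)C)\,]$$

*over $\mathbf C$. There is zero probability that $C_1,\dots,C_m$ are nontrivial, have distinct boundaries, and satisfy $\phi(C_m)\in\operatorname{span}\{\phi(C_i):i<m\}$.*

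Grant (13) for the moment, and count the zeroes. By the preceding argument there are at least $k+1$ exposed zeroes, and their signed vectors $\phi(f_i)$ affinely span $\mathbf R^k$. For a centered $g\in L^2(P)$, define

$$D_g(t,s)=\max_f\,[\,G(f)-t'\phi(f)+sP(gf)\,].$$

This function is locally polyhedral, so it has countably many vertices. By Fubini's theorem, for almost every $s$ there is almost surely no vertex with last coordinate $s$. The Cameron–Martin theorem gives the same conclusion for $s=0$. It holds simultaneously for all $g$ in a countable dense set of centered functions.

Suppose there were a further zero. By linear independence modulo constants, one of these $g$ would make the vectors $(\phi(f),P(gf))$ of the signed zeroes affinely span $\mathbf R^{k+1}$. Then $(T,0)$ would be a vertex of $D_g$. So there are exactly $k+1$ zeroes, and all are exposed.

*Half lines.* Write $\phi(a)$ for $\phi([0,a])$. On the event in (13), the endpoints of the $C_i$ lie inside disjoint rational intervals, and each maximizes $Y_i$ over its interval.

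Fix such intervals. The local maximizers $X_i$ are independent, because $W$ has independent increments. They have densities, by the arcsine law and the Cameron–Martin theorem. Given $X_1,\dots,X_{m-1}$, choose $v\ne0$ orthogonal to their images under $\phi$. By (5), $v'\phi(X_m)\ne0$ almost surely. This proves (13).

Now suppose (5) fails. Choose a subspace $E$ of least dimension $j<k$ for which $A=\{a\in(0,1):\phi(a)\in E\}$ has positive measure. Proper subspaces of $E$ have null preimages. We can therefore choose distinct density points $a_0,\dots,a_j$ of $A$ such that any $j$ of the vectors $\phi(a_i)$ are linearly independent.

For suitable signs $\varepsilon_i$, the vectors $\varepsilon_i\phi(a_i)$ form a simplex in $E$ with the origin in its relative interior. This remains true if each $a_i$ is replaced by any point of $A\cap I_i$, where the $I_i\subset(0,1)$ are small disjoint closed intervals centered at the $a_i$.

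Let $X_i$ maximize $\varepsilon_iG$ over $I_i$, with maximum value $\mu_i$. Away from the endpoint 1, the law of the bridge is equivalent to that of Brownian motion. Hence the $X_i$ have a positive joint density. With positive probability, they all lie in $A$ and in the interiors of their intervals.

The function $t\mapsto\max_{I_i}\varepsilon_i(G-t'\phi)$ is locally polyhedral by (3). It is differentiable at $0$, because $X_i$ is unique. So it equals $\mu_i-\varepsilon_it'\phi(X_i)$ near $t=0$.

Take trapezoidal functions $0\le\beta_i\le1$ with disjoint supports in $(0,1)$, equal to 1 exactly on $I_i$. Consider the path $G+\sum_i\varepsilon_ic_i\beta_i$. When $c_i=c_i^*=K-\mu_i$, with $K$ large, its absolute value has maximum $K$, attained only at the $X_i$. For $(c,t)$ near $(c^*,0)$, its fitting criterion is therefore

$$\max_i\,[\,c_i+\mu_i-\varepsilon_it'\phi(X_i)\,].$$

For $c$ near $c^*$, this expression has a minimizer near $t=0$, and it is constant in directions orthogonal to $E$. By convexity, these local minimizers of the criterion are global.

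We have shown that, with positive probability, an open set of vectors $c$ gives a shifted path with several best fits. By Fubini's theorem, some fixed $c$ does so with positive probability. The Cameron–Martin theorem removes the shift. This completes the proof of (4).

*Half spaces.* Here the arcsine law is replaced by a lemma that keeps a maximizer off any fixed hypersurface. Cattaneo, Cox, Jansson and Nagasawa (2025) prove a related result, continuity of the distribution function of a Gaussian maximizer. We need a version that survives conditioning on part of the process.

Let $U$ be a closed ball in $\mathbf R^q$. For a continuous function $b$ on $U$, put

$$o_j(b,x)=2^{j/2}\sup\{|b(y)-b(x)|:\ y\in U,\ |y-x|\le(1+\sqrt q)2^{-j}\}.$$

Call $b$ *tame* if $\sup_J\sup_xJ^{-1}\sum_{j=1}^Jo_j(b,x)<\infty$. Sums of tame functions are tame.

**(14) Lemma:** *Let $O$ and $\{C_x:x\in U\}$ be measurable sets. Suppose that, for a constant $A$:*

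*(a) $P(C_x\triangle C_y)\le A|x-y|$;*

*(b) for each $y\in U$ and $0<r\le1/A$, there is a set $S\subset O$ with $PS\le Ar$ such that $P(S\cap(C_x\triangle C_y))\ge\min(r,|x-y|)/A$ for all $x\in U$.*

*Then $x\mapsto W(C_x\cap E)$ is almost surely tame, for every measurable $E$. Further, let $b$ be a fixed tame function, and let $N$ be a compact subset of a $C^1$ hypersurface, lying in the interior of $U$. Then the maximizer $X$ of $Y(x)=W(C_x\cap O)+b(x)$ satisfies $\mathbf P\{X\in N\}=0$.*

**Proof of (14):** If $|f_j|\le1$ and $P\{f_j\ne0\}\le A'2^{-j}$, then

$$(15)\qquad P\Big(\sum_{j\le J}2^{j/2}f_j\Big)^2\le A'\sum_{i,j\le J}2^{-|i-j|/2}\le6A'J .$$

Fix a point of $U$. For each $j\le J$, take $2^{j/2}$ times the oscillation of $W(C_x\cap E)$ over the ball of radius $(2+\sqrt q)2^{-j}$ about that point, and add the results. By (a) and Dudley's bound, the sum has mean $O(J)$. By (15), it is a supremum of centered Gaussian variables with variances $O(J)$.

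Borell's inequality bounds the probability that the sum exceeds $KJ$ by $\exp(-cK^2J)$, for large $K$. Sum this bound over a $2^{-J}$-net of $U$, which has $O(2^{qJ})$ points. The Borel–Cantelli lemma gives tameness.

For the second assertion, let $Q$ be a half open dyadic cube of side $r=2^{-j}$ that meets $N$. Move a distance $r$ along the normal from a point of $Q\cap N$. For all $j$ beyond some $j_0$, this produces a point $y_Q\in U$ at distance at least $r/2$ from $N$.

Let $B_Q$ be the open ball of radius $r/4$ about $y_Q$. Its points lie at distance between $r/4$ and $5r/4$ from $N$, and within $5r/4$ of $Q$. So the balls $B_Q$, over all cubes of all these sizes, have bounded overlap. Consequently

$$(16)\qquad \sum_Q\mathbf P\{X\in B_Q\}<\infty .$$

Take the set $S$ supplied by (b) for $y_Q$ and $r$, and define $g_Q=r^{-1/2}S\,(2C_{y_Q}-1)$. Then $Pg_Q^2\le A$, and

$$P\big(g_Q(C_x-C_{y_Q})\big)=-r^{-1/2}P\big(S\cap(C_x\triangle C_{y_Q})\big).$$

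Let $E_Q$ be the event that $X\in Q\cap N$, $o_j(Y,X)\le K$ and $|W(g_Q)|\le K$. On this event, $Y(y_Q)$ is within $K\sqrt r$ of the maximum.

Shift $W$ by $\lambda g_Q$, with $\lambda=5AK$. Relative to $Y(y_Q)$, every value of $Y$ outside $B_Q$ drops by at least $5K\sqrt r/4$. On $E_Q$, the shifted process therefore has its maximizer in $B_Q$. The Cameron–Martin formula gives

$$\mathbf P\{X\in B_Q\}\ge\exp(-\lambda K-\tfrac12\lambda^2A)\,\mathbf PE_Q .$$

By (16), $\sum_Q\mathbf PE_Q<\infty$. For each $K$, then, almost surely only finitely many $E_Q$ occur.

On the other hand, let $Q_j(x)$ be the cube of side $2^{-j}$ containing $x\in N$. The sum $\sum_{j_0<j\le J}|W(g_{Q_j(x)})|$ has mean $O(J)$, and (15) applies to it. At most $O(2^{qJ})$ different sums arise as $x$ varies. As before, they are almost surely $O(J)$, uniformly in $x$.

Since $Y$ is also tame, on $\{X\in N\}$ the averages over $j$ of $o_j(Y,X)+|W(g_{Q_j(X)})|$ are bounded. For some integer $K$, infinitely many $E_Q$ then occur. Hence $\mathbf P\{X\in N\}=0$. ∎

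Return to (13), and consider any $m$ half spaces with distinct boundaries. Rotate so that the last is $\{\omega_d\le a_0\}$. Choose a small cube $O$, centered on its boundary, that avoids the other boundaries. Parametrize the nearby half spaces as

$$C_x=\{\omega:\omega_d\le a+\beta'\tilde\omega\},\qquad x=(a,\beta),\quad\tilde\omega=(\omega_1,\dots,\omega_{d-1}),$$

with $a=0$ for half spaces through the origin. Let $U_m$ be a small closed ball of such parameters.

Condition (a) follows from the tail bound, since $(1+|\tilde\omega|)^{1-d-\delta}$ is integrable over $\mathbf R^{d-1}$. For (b), let $S$ consist of the points of $O$ within vertical distance $r$ of the boundary of $C_y$. The volume of $S\cap(C_x\triangle C_y)$ is the integral of $\min(r,|\ell|)$ over the base of $O$, where $\ell$ is the difference of the two affine functions. On a fixed fraction of the base, $|\ell|\ge c|x-y|$. The density is bounded above and below on $O$, so (b) follows.

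For $i<m$, choose a compact neighborhood $U_i$ of the $i$th half space whose members either all contain $O$ or all miss it. The interiors of countably many such products $U_1\times\dots\times U_m$ cover all the configurations in (13). Fix one product, and let $X_i$ maximize $Y_i$ over $U_i$.

Condition on the restriction of $W$ to the complement of $O$. This determines $X_1,\dots,X_{m-1}$, and so fixes a vector $v\ne0$ orthogonal to their images under $\phi$. It leaves the law of $W$ on $O$ unchanged. We have $Y_m(C_x)=\varepsilon_mW(C_x\cap O)+b(x)$, where

$$b(x)=\varepsilon_m[\,W(C_x\setminus O)+\tau_m'P((1,h)C_x)\,].$$

The first term of $b$ is almost surely tame by (14). The second is tame by (a) and the Cauchy–Schwarz inequality.

Inside $U_m$, the zero set of $v'\phi$ is covered by countably many compact pieces of hypersurfaces. By (14), there is zero conditional probability that $X_m$ is an interior point with $v'\phi(X_m)=0$. This proves (13), and with it (6). ∎

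**Proof of (7):** The first step is the standard one (Pollard 1980). From (1),

$$\|P_{\theta_n}-P\|\le2\|P_n-P\|+o_p(1/\sqrt n)=O_p(1/\sqrt n).$$

Regularity gives consistency, together with the expansion $\|P_{\theta_0+s}-P-s'\phi\|=o(|s|)$. Since $\|s'\phi\|\ge c|s|$, it follows that $\theta_n-\theta_0=O_p(1/\sqrt n)$. With $\nu_n=\sqrt n(P_n-P)$,

$$D_n(t)=\sqrt n\,\|P_n-P_{\theta_0+t/\sqrt n}\|=\|\nu_n-t'\phi\|+o(1),$$

uniformly on compact sets. Thus $D_n$ converges in distribution to $D$. The minimizer of $D$ is unique, so the argmax theorem applies.

The process $G-W(h)'I^{-1}\phi$ is uncorrelated with $W(h)$, and so independent of it. Its best fit is $R=T-I^{-1}W(h)$.

To show that $v'R$ is nondegenerate, let $f_0,\dots,f_k$ be the signed zeroes. Let $g$ range over a countable dense set of centered functions. Near $(T,0)$, the function $D_g$ is the maximum of the $k+1$ affine functions belonging to the $f_i$. For small $s$, its minimizer in $t$ is the point where all of them are equal. That point has the form $T+sP(g\psi)$, where $\psi$ is a vector of linear combinations of the $f_i$ that does not depend on $g$.

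Suppose $v'R$ were constant. By the Cameron–Martin theorem, a shift by $sg$, with $s$ rational, would almost surely change $v'T$ by $s\,v'I^{-1}P(gh)$. Hence $v'I^{-1}h$ would equal $v'\psi$ modulo constants. The former function is fixed and nonconstant. By linear independence, some fixed nontrivial set would almost surely be a zero. But zeroes are exposed, and a fixed nontrivial set is exposed with probability zero, by the arcsine law or by (14). This is a contradiction.

For the converse, (4) supplies a coordinate $t_l$ that, with positive probability, is not constant on the set of minimizers of $D$. For fixed $\delta>0$, the supremum and infimum of $t_l$ over $\{D_n\le\inf D_n+\delta\}$ converge in distribution to their counterparts for $D$. This uses the stochastic boundedness shown above and the convexity of $D$.

Let $\delta$ decrease to zero slowly enough with $n$, and choose points that nearly attain these two extremes. The result is two sequences satisfying (1). Their normalized $l$th coordinates converge to the largest and the smallest value of $t_l$ on the set of minimizers. These limits have different laws, so a sequence that alternates between the two has no limit distribution. ∎

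## Remarks

Sharpness gives a rate as well as a limit. In the setting of (7) on the line, with (5) in force, suppose that the remainder in the expansion of $P_\theta$ is $O(|s|^2)$ and that the error in (1) is $O_p(1/n)$. Komlós, Major and Tusnády (1975) construct bridges $G_n$ with $\|\nu_n-G_n\|=O_p(\log n/\sqrt n)$. The constant of sharpness for $G_n$ is almost surely positive, and its law does not depend on $n$. So $\sqrt n(\theta_n-\theta_0)$ lies within $O_p(\log n/\sqrt n)$ of the best fit to $G_n$.

Theorem (3) fails for general Gaussian processes. If $Z(u)=u'\xi$ on the unit sphere in $\mathbf R^d$, with $d\ge2$ and $\xi$ standard normal, then $\sup_u[Z(u)+u't]=|\xi+t|$, which is not locally polyhedral.

The theorem does apply outside estimation. Take $P$ uniform on $[0,1]^d$, the boxes $[0,x]$ with $x\in[\frac12,1]^d$, and $h_i=2^{d-1}\{\omega_l\le\frac12\text{ for all }l\ne i\}$. Then $P(h[0,x])=x$. The concave majorant of the Brownian sheet over $[\frac12,1]^d$ is therefore conjugate to a locally polyhedral function.

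For half spaces we have proved only that the condition in (6) is sufficient. We have not determined whether sets of Lebesgue measure zero can replace hypersurfaces there, as they do on the line. For the distance based on multivariate distribution functions, (3) applies, but we have not proved uniqueness.
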